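# Containment of Pattern Languages of Nearly Equal Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over an alphabet of $q\ge2$ letters, two patterns $\tau,\pi$ of equal length satisfy $L(\tau)\subseteq L(\pi)$ exactly when $\tau$ is an instance of $\pi$. We ask what happens when the lengths are only nearly equal. For every $q\ge2$, we show that containment is undecidable when the lengths differ by one, even if $\tau$ has a single variable and no variable occurs more than twice in $\pi$. We then let each variable occur at most $k$ times in $\tau$. For length difference one, containment coincides with the instance relation if $q\ge k+4$, and is undecidable if $2\le q\le k-2$. For length difference at most $d$, the two relations coincide if $q>kM(d)$, where $M(d)=\lfloor(d+1)(3d+5)/4\rfloor$. Containment is undecidable if $d\ge4$ and $4\le q\le k(M(d)-5d+1)$. All substitutions are non-erasing.

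## 1. Introduction

Patterns are words made of constants and variables. Replacing the variables of a pattern $\pi$ by non-null constant words generates its language $L(\pi)$. If $\tau$ arises from $\pi$ by a substitution, written $\tau\le\pi$, then $L(\tau)\subseteq L(\pi)$. Over at least two letters, Angluin[1] proved the converse for patterns of equal length, and also for one-variable $\pi$.

Mukouchi[8] showed that the patterns of each fixed length, with a bottom element added, form a lattice. He proved the converse when the alphabet has at least two letters and contains, for each variable of $\tau$, a separate letter unused in $\tau$. He also studied the set $D(\tau,\Sigma)$ of minimal patterns whose languages contain $L(\tau)$, and obtained it as a limit of minimal generalizations of finite samples.

By Angluin's theorem, the only member of $D(\tau,\Sigma)$ in the lattice of $\tau$ is $\tau$ itself. One lattice down, new members can appear: Example 4.1 of [8] gives $L(00y11)\subseteq L(x_101x_2)$ over $\{0,1\}$. This suggests our question. *How far below the length of $\tau$ does containment remain syntactic, or at least decidable?*

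Without a restriction on lengths, containment is undecidable by Jiang, Salomaa, Salomaa and Yu[5]. Freydenberger and Reidenbach[3] treated fixed alphabets. Bremer and Freydenberger[2] covered every alphabet with at least two letters, using a bounded number of variables, as few as two in $\tau$. Saarela[9] treated constant-free patterns over two letters; see [4] for a recent account. The closest work to ours is [2]. There $\tau$ contains two ground copies of most of $\pi$, on which the unused parts of $\pi$ are matched, so $\tau$ is much longer than $\pi$. We know of no earlier undecidability result for a bounded length difference.

In Section 2, we fix notation.

In Section 3, we show that containment is syntactic if the alphabet is large compared with the length difference and with the number of occurrences of each variable in $\tau$. No letter needs to be unused, and the number of variables is unrestricted.

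In Section 4, we encode the halting problem with a pattern $\tau$ that has one occurrence of one variable. Describing faulty computations by patterns and merging them into one pattern is the method of [5, 3, 2]. Forbidden factors with variables were used for undecidability by Kucherov and Rusinowitch[6].

In Section 5, we prove the main result, that a length difference of one suffices for undecidability. If some variable of $\tau$ receives a single letter, the one extra symbol is used to accept the word. Otherwise the substitution itself creates the room that the encoding needs.

In Section 6, we show that the leading term $\frac34kd^2$ of the bound in Section 3 is optimal.

## 2. Preliminaries

Let $\Sigma$ be a finite alphabet of size $q\ge2$ and $X$ an infinite set of variables. A *pattern* is a non-null word over $\Sigma\cup X$, and $\pi[j]$ is its $j$-th symbol. A *substitution* is a homomorphism from patterns to patterns that fixes the constants. It is *ground* if its images lie in $\Sigma^+$. We write $\tau\le\pi$ if $\tau=\pi\theta$ for some substitution $\theta$. Put
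$$L(\pi)=\{w\in\Sigma^+\mid w\le\pi\},\qquad C_n(\pi)=\{w\in L(\pi)\mid |w|\le|\pi|+n\},\qquad C(\pi)=C_0(\pi).$$

For a set $S$ of patterns, $\mathrm{mg}\,S$ is the set of minimal upper bounds of $S$ under $\le$, taken up to renaming of variables. It is computable for finite non-empty $S$. Put $D(\tau,\Sigma)=\mathrm{mg}\,L(\tau)$. By [8, Theorem 5.4], $\mathrm{mg}\,C_n(\tau)=D(\tau,\Sigma)$ for all large $n$.

**Definition 2.1.** *Let $k\ge1$. We call $(\tau,\pi)$ a $(k,d)$-pair iff no variable occurs more than $k$ times in $\tau$ and $0\le|\tau|-|\pi|\le d$. A pattern is quadratic iff no variable occurs more than twice in it.*

**Definition 2.2.** *Let $\pi\theta=\rho$. If position $i$ of $\rho$ lies in the image of $\pi[j]$, its shift is $i-j$.*

Shifts lie between $0$ and $|\rho|-|\pi|$, and they never decrease from left to right.

Each occurrence of the symbol $\square$ stands for a new variable that occurs nowhere else. Thus $\square^n$ consists of $n$ distinct variables and can be mapped to any word of length at least $n$. A *run* is a maximal factor consisting of one repeated letter.

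## 3. A sufficient condition on the alphabet

Put
$$M(d)=\sum_{s=0}^d\max(s+1,\,d-s+1)=\left\lfloor\frac{(d+1)(3d+5)}4\right\rfloor .$$

**Lemma 3.1.** *Let $(\tau,\pi)$ be a $(k,d)$-pair with $\tau\not\le\pi$, and let $x\in X$. Then at most $kM(d)$ letters $a$ satisfy $\tau\{x:=a\}\le\pi$.*

Proof: Let $\pi\theta=\tau\{x:=a\}$. Order the occurrences of each variable of $\pi$ cyclically. If position $i$ lies in the image of such an occurrence, let $i'$ be the position with the same offset in the image of the next occurrence.

We claim that some position $i$ with $\tau[i]=x$ either is the image of a constant of $\pi$ or satisfies $\tau[i']=a$. Suppose not, and cut $\tau$ at the places where $\theta$ cuts $\tau\{x:=a\}$. Each constant of $\pi$ then faces the same constant of $\tau$. Also $\tau[i]=x$ implies $\tau[i']=x$, so every cycle $i,i',i'',\dots$ carries a single symbol of $\tau$. Hence $\tau\le\pi$, a contradiction.

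There are at most $k$ choices for $i$. Its shift $s\in[0,d]$ determines $j=i-s$. If $\pi[j]$ is a constant, then $a=\pi[j]$. Otherwise $j$ determines the next occurrence $j'$, and $a=\tau[j'+s']$, where $s'$ is the shift of $i'$. We have $s'\in[s,d]$ if $j'>j$, and $s'\in[0,s]$ if $j'<j$. So each pair $(i,s)$ accounts for at most $\max(s+1,d-s+1)$ letters. ∎

For $d=1$ this bound is $4k$, and it can be improved.

**Lemma 3.2.** *If $d=1$ in Lemma 3.1, then there are at most $k+3$ such letters.*

Proof: As $M(0)=1$, we may assume $|\tau|=|\pi|+1$. Let $a_1,\dots,a_r$ be the letters, with $r\ge5$, and let $\pi\theta_t=\tau\{x:=a_t\}$. Exactly one position $p_t$ of $\pi$ has an image of length two under $\theta_t$, and it holds a variable that occurs only once. Arrange that $p_1\le\dots\le p_r$.

Write $j^{(t)}=j$ for $j<p_t$ and $j^{(t)}=j+1$ for $j>p_t$. The *tests of $t$* are the following pairs of symbols:

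- $(\pi[j],\tau[j^{(t)}])$, where $\pi[j]\in\Sigma$;
- $(\tau[i^{(t)}],\tau[j^{(t)}])$, where $i<j$ and $\pi[i]=\pi[j]\in X$.

Every test of $t$ either is an equality or consists of $x$ and $a_t$. Thus a test shared by two indices is an equality. Since $\tau\not\le\pi$, every $t$ has a test that is not an equality.

Let $3\le t\le r-2$ and take such a test. It is shared with neither $t-1$ nor $t+1$. Hence it is of the second kind, with
$$p_{t-1}<i<p_t<j<p_{t+1},\qquad \{\tau[i],\tau[j+1]\}=\{x,a_t\}.$$
The test $(\tau[i],\tau[j])$ is shared by $r-1$ and $r$. The test $(\tau[i+1],\tau[j+1])$ is shared by $1$ and $2$. Therefore $\tau[i]\tau[i+1]=\tau[j]\tau[j+1]$, and this word contains $x$.

So $x$ occurs in both intervals $(p_{t-1},p_t]$ and $(p_t,p_{t+1}]$. It thus occurs in each of the $r-3$ disjoint intervals $(p_2,p_3],\dots,(p_{r-2},p_{r-1}]$, which gives $r\le k+3$. ∎

**Theorem 3.3.** *Let $(\tau,\pi_1),\dots,(\tau,\pi_n)$ be $(k,d)$-pairs. Suppose that $q>nkM(d)$, or that $d=1$ and $q>n(k+3)$. Then these conditions are equivalent:*

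1. *$L(\tau)\subseteq L(\pi_1)\cup\dots\cup L(\pi_n)$;*
2. *$C(\tau)\subseteq L(\pi_1)\cup\dots\cup L(\pi_n)$;*
3. *$\tau\le\pi_i$ for some $i$.*

Proof: Only (2)⇒(3) needs an argument. Suppose (3) fails, and take a variable $x$ of $\tau$. By the lemmas, some letter $a$ satisfies $\tau\{x:=a\}\not\le\pi_i$ for all $i$. The new pairs are again $(k,d)$-pairs. Repeating this for the remaining variables gives a word of $C(\tau)$ outside every $L(\pi_i)$. ∎

For fixed $d$, condition (3) can be tested in polynomial time, since there are $O(|\tau|^d)$ ways to cut $\tau$ into $|\pi_i|$ non-null pieces.

**Example 3.1.** Let $\Sigma=\{0,1,2,3\}$, $\tau=0101x2320$ and $\pi=\square z\square zz'\square z'\square$. Giving length two to the first, second, third or fourth $\square$ yields a match exactly when $x$ is replaced by $0$, $1$, $2$ or $3$, respectively. Hence $C(\tau)\subseteq L(\pi)$ but $\tau\not\le\pi$. So the theorem is sharp for $n=k=d=1$.

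## 4. Patterns with one occurrence of a variable

From now on $\Sigma=\{0,1,\dots,q-1\}$. Let $\mathcal M$ be a deterministic two-counter machine, started with empty counters, that makes at least two steps. In each step it tests both counters for zero and changes each by at most one. Whether $\mathcal M$ halts is undecidable (Minsky[7]).

**Lemma 4.1.** *From $\mathcal M$ we can compute words $u,v$, a number $h$, and quadratic patterns $\beta_1,\dots,\beta_m$, each beginning and ending with $\square$, with the following properties.*

*(1) If $\mathcal M$ does not halt, then $uwv\in\bigcup_iL(\beta_i)$ for all $w\in\Sigma^+$.*

*(2) If $\mathcal M$ halts, then there is a $w_0\in1\{0,1\}^*0$ such that $uw_0v\notin\bigcup_iL(\beta_i)$ and $1^{h+1}$ does not occur in $uw_0v$.*

Proof: Let $\kappa_t,\lambda_t$ be the counter values after $t$ steps, and put
$$n_{3t}=6t+3\kappa_t+9,\qquad n_{3t+1}=6t+11,\qquad n_{3t+2}=6t+3\lambda_t+10 .$$
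Then $n_i\ge9$ and $n_i-n_{i-3}\in\{3,6,9\}$. The three subsequences have different residues modulo $3$, so the $n_i$ are pairwise distinct. Moreover, $\kappa_t=0$ iff $n_{3t+1}>n_{3t}$, and $\lambda_t=0$ iff $n_{3t+2}\le n_{3t+1}$.

We attach a label $p_i$ to each index. Put $p_0=p_1=p_2=1$. For $i\ge3$ and $t=\lfloor i/3\rfloor$, the label records $i\bmod3$ and the transition used in step $t$. If $i=3t+2$, it also records whether $\kappa_t=0$. Number the possible records $2,\dots,h-1$. If $\mathcal M$ halts after step $T$, end the sequence with $p_{3T+3}=h$.

We can then compute functions $\delta,f,f'$ on $\{2,\dots,h-1\}$ such that, whenever $1<p_i<h$,
$$n_i=n_{i-3}+\delta(p_i),\qquad p_{i+1}=\begin{cases}f(p_i)&\text{if }n_i\le n_{i-1},\\ f'(p_i)&\text{if }n_i>n_{i-1}.\end{cases}\tag{$\star$}$$

Put $S_p=01^p0$ and $W=S_{p_0}0^{n_0}S_{p_1}0^{n_1}\cdots$. Let $u$ be the prefix of $W$ ending with the first $0$ of $S_{p_6}$, and let $v=1^h0$.

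Let $G(r)=\{01^j0\mid1\le j<r\}\cup\{01^{r+1}\}$. The following patterns are *forbidden*, where $1<p<h$ and $S,S'\in\{S_1,\dots,S_{h-1}\}$.

- (F1) Every letter other than $0,1$, and the words $10^j1$ with $1\le j\le10$.
- (F2) $10z_1\,\square\,10z_2\,\square\,10y\;S\,z_10^9\,S'\,z_20^9\,S_p\;y\,0^{\delta(p)+2}$.
- (F3) $10z_1\,\square\,10z_2\,\square\,00y\;S\,z_10^9\,S'\,z_20^9\,S_p\;0^{\delta(p)}y\,01$.
- (F4) $0y\,S_p\,y\,\gamma$, with $\gamma\in G(f(p))$.
- (F5) $z01\,\square\,10y\,S_p\,y0z\,\gamma$, with $\gamma\in G(f'(p))$.

Let $\beta_1,\dots,\beta_m$ be all patterns $\square\beta\square$, where $\beta$ comes from a forbidden pattern by deleting all occurrences of zero or more variables. In the rest of this proof we may therefore give the variables of forbidden patterns null values.

(1) Here $W$ is infinite and does not contain $1^h$. So $uwv$ first differs from $W$ at a position after $u$ and before its own last letter. If the letter of $uwv$ there is not $0$ or $1$, use (F1). Three cases remain, each with $i\ge5$. In the first two, take $z_1=0^{n_{i-2}-9}$ and $z_2=0^{n_{i-1}-9}$. These are prefixes of $0^{n_{i-5}}$ and $0^{n_{i-4}}$.

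(i) A $0$ replaces the first $1$ of $S_{p_{i+1}}$. Then (F2) occurs with $y=0^{n_{i-3}}$.

(ii) The prefix ending at the difference ends in $S_{p_i}0^j1$, with $0\le j\le n_i$. If $j\le9$, use (F1). Otherwise (F3) occurs with $y=0^{j-1-\delta(p_i)}$, since $|y|<n_{i-3}$.

(iii) The run of ones in $S_{p_{i+1}}$ is cut short or prolonged. If $n_i\le n_{i-1}$, then (F4) occurs with $y=0^{n_i}$. Otherwise (F5) occurs with $y=0^{n_{i-1}}$ and $z=0^{n_i-n_{i-1}-1}$, since $|z|<n_{i-3}$.

None of these occurrences uses the first or last letter of $uwv$. This proves (1).

(2) Here $W=uw_0v$ with $w_0\in1\{0,1\}^*0$, and $W$ does not contain $1^{h+1}$. The inner runs of zeros in $W$ have the distinct lengths $n_i+2\ge11$, so (F1) does not occur.

Suppose one of (F2)–(F5) occurs. The two occurrences of any repeated variable are both preceded by $10$ or both followed by $01$. If its value contained a $1$, two different inner runs of zeros would have equal length. Hence all repeated variables take values in $0^*$.

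The factor $S_p$ is some $S_{p_i}$ with $i\ge3$. We obtain:

- from (F2), $n_i>n_{i-3}+\delta(p_i)$;
- from (F3), $n_i<n_{i-3}+\delta(p_i)$;
- from (F4), $n_i\le n_{i-1}$ and $p_{i+1}\ne f(p_i)$;
- from (F5), $n_i>n_{i-1}$ and $p_{i+1}\ne f'(p_i)$.

Each contradicts $(\star)$. ∎

Rename the $\beta_i$ so that they share no variables. Concatenating one word from each $L(\beta_i)$ gives a word $\omega\in\bigcap_iL(\beta_i)$. Take $H>\max(h,|\omega|)$, $A=01^H0$ and $B=01^{H+1}0$. With new variables $y',y''$, put
$$\begin{aligned}\tau_0&=(A\omega)^m\,A\,uxv\,A\,(\omega A)^m\;B\;(A\omega)^{m+1}A,\\ \pi_0&=y'\,A\beta_1A\beta_2\cdots A\beta_mA\,y''\;B\;y'Ay''.\end{aligned}$$
The pattern $\pi_0$ is quadratic, and $\tau_0$ has one occurrence of one variable.

**Lemma 4.2.** *If $\mathcal M$ does not halt, then $L(\tau_0)\subseteq L(\pi_0)$. If $\mathcal M$ halts, then $w_1=\tau_0\{x:=w_0\}$ is not in $L(\pi_0)$ and does not contain $1^{H+2}$.*

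Proof: Let $uwv\in L(\beta_i)$. Map $\beta_i$ to $uwv$, the other $\beta_j$ to $\omega$, $y'$ to $(A\omega)^{m+1-i}$ and $y''$ to $(\omega A)^i$. The result is $\tau_0\{x:=w\}$. This proves the first assertion.

Now let $\mathcal M$ halt. By the choice of $H$, the word $w_1$ does not contain $1^{H+2}$, and its occurrences of $A$ and $B$ are just the displayed ones, which are disjoint.

Suppose $\pi_0\theta=w_1$. There are $m+2$ copies of $A$ to the right of $B$, so $y'\theta$ and $y''\theta$ together contain $m+1$ copies. There are $2m+2$ copies to the left of $B$, so no $\beta_i\theta$ contains one. As $y'\theta$ and $y''\theta$ are non-null, the copies in $A\beta_1\cdots A\beta_mA$ go to $m+1$ consecutive copies among those numbered $2,\dots,2m+1$. These include numbers $m+1$ and $m+2$. Hence $\beta_i\theta=uw_0v$ for some $i$, contrary to Lemma 4.1. ∎

## 5. Patterns whose lengths differ by one

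Let $g$ be obtained from $\pi_0$ by replacing every variable with $1$. Then $g\in L(\pi_0)$, $|g|=|\pi_0|$, and $g$ begins with $1$. Fix $J>|g|$, and put $Q=01^J0$ and $K=|Q\tau_0|$. Neither $g$ nor $w_1$ contains $1^J$.

**Definition 5.1.** *Let $\pi'$ be a quadratic pattern that shares no variable with $\pi_0$ and in which the variable $y$ occurs once. We call $(\tau',\pi')$ a switch iff the following hold.*

*(S1) For every ground $\sigma$, there are $\theta$ and $r\in\Sigma^*$ with $\tau'\sigma=(\pi'\theta)r$, such that either $y\theta=0$, or $y\theta=1$ and $|r|\ge K$.*

*(S2) If $\mathcal M$ halts, there is a ground $\sigma$ with $x\sigma=w_0$ such that $\tau'\sigma$ has no run of exactly $J$ ones, and $y\theta$ does not begin with $0$ whenever $\pi'\theta$ is a prefix of $(\tau'\sigma)Qw_1$.*

**Lemma 5.1.** *For a switch $(\tau',\pi')$, put*
$$\tau=\tau'\,Q\,\tau_0\,Q\,g\,Q\,00,\qquad \pi=\pi'\,\square^K\,Q\,\pi_0\,Q\,y\,\square .$$
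*Then $\pi$ is quadratic, $|\tau|-|\pi|=|\tau'|-|\pi'|$, and $L(\tau)\subseteq L(\pi)$ iff $\mathcal M$ does not halt.*

Proof: The first two assertions are immediate.

Let $\mathcal M$ not halt, let $\sigma$ be ground, and take $\theta,r$ from (S1). If $y\theta=0$, map $\square^K$ to $rQ(\tau_0\sigma)$, $\pi_0$ to $g$, and $y\square$ to $00$. If $y\theta=1$, map $\square^K$ to $r$, $\pi_0$ to $\tau_0\sigma$ by Lemma 4.2, and $y\square$ to $gQ00$. In both cases $\tau\sigma\in L(\pi)$.

Let $\mathcal M$ halt, take $\sigma$ from (S2), and suppose $\pi\theta=\tau\sigma$. The word $Q$ occurs exactly three times in $\tau\sigma$. The first displayed $Q$ of $\pi$ goes to the first or second occurrence, so $\pi'\theta$ is a prefix of $(\tau'\sigma)Qw_1$. Thus $y\theta$ does not begin with $0$, and the second $Q$ of $\pi$ cannot go to the third occurrence. It follows that $\pi_0\theta=w_1$, contrary to Lemma 4.2. ∎

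We now build a switch with length difference one. Put $P=1^{J+1}$ and $R=1^{J+2}$. We use two kinds of *blocks*. Each is a pair of patterns of equal length, and pairs are concatenated componentwise.

A *connector* is the pair $(R0,\ P\square\square)$. A *cell*, for letters $a,b$ and variables $\xi,z,z'$, is the pair
$$\bigl(\,R\,0a0b0\;R\,0a\xi b0,\quad P\,e_1e_2\,\square\square\,e_3e_4\;P\,e_1e_2\,zz'\,e_3e_4\,\bigr),$$
where $e_1,\dots,e_4$ are new variables for each cell.

Enumerate $\Sigma$ as $a_1,\dots,a_q$ with $a_1=0$ and $a_2=1$, and put $a_0=a_{q+1}=0$. A *chain for $\xi$* consists of cells numbered $0,\dots,q$, with a connector between each two consecutive cells. It uses new variables $z_0,\dots,z_{q+1}$. In cell $t$, let $i$ be the odd and $j$ the even member of $\{t,t+1\}$, and take
$$(a,b,z,z')=(a_i,a_j,z_i,z_j).$$
Thus cells $t-1$ and $t$ share $z_t$, and it has the same role in both.

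Let $x_1,\dots,x_K$ be variables, not necessarily distinct from each other or from $x$. Form $(\tau',\pi')$ by concatenating one chain for each of $x_1,\dots,x_K$, with no connectors between chains, and then the final pair
$$(R\,00\,x_1\cdots x_K,\quad P\,y\,\square^{K+1}).$$
Then $|\tau'|=|\pi'|+1$.

**Lemma 5.2.** *This pair $(\tau',\pi')$ is a switch.*

Proof: (S1) Fix a ground $\sigma$. The second component of a block can be mapped onto the $\sigma$-image of its first component; call this the *left matching*. It can also be mapped onto that image with its initial $1$ moved to the end; call this the *right matching*. For a cell with $\xi\sigma=w$, the values are as follows.

| | $e_1$ | $e_2$ | $z$ | $z'$ | $e_3$ | $e_4$ |
|---|---|---|---|---|---|---|
| left | $1$ | $0$ | $a$ | $w$ | $b$ | $0$ |
| right | $0$ | $a$ | $w$ | $b$ | $0$ | $1$ |

Matchings of one kind agree on shared variables. They can be concatenated, since every first component begins with $1$.

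Suppose $x_i\sigma=a_t$ for some $i$ and some $1\le t\le q$. Use left matchings up to cell $t-1$ of the $i$-th chain, and right matchings from cell $t$ onwards. In the connector between them, map $\square\square$ to $101$. The only variable common to the two sides is $z_t$, and it receives $a_t$ on both. In the final pair, $y$ receives $0$.

Otherwise $|x_i\sigma|\ge2$ for all $i$. Use left matchings throughout. Then $y$ receives $1$, and at least $2K+2$ letters follow it. Give $K+1$ of them to $\square^{K+1}$ and the rest to $r$.

(S2) Let $\sigma$ map every variable to $w_0$. In $\tau'\sigma$ the displayed copies of $R$ are runs, and all other runs of ones are shorter than $J$.

Let $\pi'\theta$ be a prefix of $(\tau'\sigma)Qw_1$. Only the copies of $R$ can hold a $P$, and each holds at most one. There are equally many copies of $P$ and $R$. So the $i$-th $P$ goes into the $i$-th $R$, either at its left end or at its right end. Call that $P$ *left* or *right* accordingly. The first $P$ is left.

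Consider the two copies of $P$ in a cell and the copy immediately after the cell. The word $e_1\theta$ begins with $1$ iff the preceding $P$ is left. The word $e_4\theta$ ends with $0$ iff the following $P$ is left. Hence all three copies are on the same side, which we call the side of the cell. Exactly six letters then lie between the first two copies, so each $e_i\theta$ is a single letter. Consequently,
$$(zz')\theta=aw_0\ \text{ in a left cell},\qquad (zz')\theta=w_0b\ \text{ in a right cell}.$$

Suppose that cell $t-1$ of a chain is left and cell $t$ is right. If $t$ is odd, then $z_t\theta$ begins both with $a_t$ and with the first letter of $w_0$, which is $a_2$. If $t$ is even, then $z_t\theta$ ends both with $a_t$ and with the last letter of $w_0$, which is $a_1$. Both are impossible.

The last cell of a chain and the first cell of the next are on the same side, because their sides are determined by a common $P$. Hence every $P$ is left, and $y\theta$ begins with $1$. ∎

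**Theorem 5.3.** *Fix $\Sigma$ with $q\ge2$. Whether $L(\tau)\subseteq L(\pi)$ is undecidable for patterns with $|\tau|=|\pi|+1$ and $\pi$ quadratic. This remains true under either one of the following further restrictions:*

1. *$\tau$ has only one variable;*
2. *no variable occurs more than $q+2$ times in $\tau$.*

Proof: All constructions above are effective, so Lemmas 5.1 and 5.2 give a reduction from non-halting. For (1), take $x_1=\dots=x_K=x$. For (2), take $x,x_1,\dots,x_K$ distinct. Then $x$ occurs once, and each $x_i$ occurs $q+1$ times in its chain and once in the final pair. ∎

In case (1), lowering any of the three parameters makes the problem decidable:

- Length difference zero is Angluin's theorem.
- If $\tau$ has no variable, the problem is membership.
- If no variable is repeated in $\pi$, then $L(\pi)$ is regular, and it suffices to evaluate $\tau$ under all assignments in the finite syntactic semigroup of $L(\pi)$.

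**Corollary 5.4.** *Let $q\ge2$. The set of members of $D(\tau,\Sigma)$ of length $|\tau|-1$ is not computable from a one-variable pattern $\tau$. In particular, one cannot compute an $n$ for which $\mathrm{mg}\,C_n(\tau)$ and $D(\tau,\Sigma)$ have the same members of that length.*

Proof: Let $|\pi|=|\tau|-1$. We have $L(\tau)\subseteq L(\pi)$ iff $\rho\le\pi$ for some $\rho\in D(\tau,\Sigma)$ [8, Proposition 5.1]. Such a $\rho$ has length $|\tau|-1$ or $|\tau|$. In the latter case $\tau\le\rho\le\pi$ by Angluin's theorem. So the members of length $|\tau|-1$, together with a test of $\tau\le\pi$, would decide the problem of Theorem 5.3(1). ∎

## 6. Larger differences of length

**Theorem 6.1.** *Fix $k\ge1$, $d\ge4$ and $\Sigma$ with $4\le q\le k(M(d)-5d+1)$. Then containment is undecidable for $(k,d)$-pairs $(\tau,\pi)$, even with $\pi$ quadratic.*

Proof: Choose $J>d$ in Section 5. By Lemma 5.1, it suffices to construct a switch that is a $(k,d)$-pair and does not use $x$. Put $n=2kK$, $E=n+d$ and $\ell=J+3E$.

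*Construction.* A *unit* is a pair
$$\bigl(1^{\ell+2E}\,c_0c_1\cdots c_d,\quad \square^E\,1^\ell\,\square^{E+d+1}\bigr)$$
in which some of the $\square$ are replaced by symbols called *probes*. The two components have equal length. Number the positions of both so that $c_0$ is at position $0$. There are two kinds of units with probes.

- The *main unit* of index $j$, for $1\le j\le n$, has $c_0\cdots c_d=\xi_j0^d$. Its probes are $y_{j-1}z_{d-2}\cdots z_3z_2\,y_j$, at positions $-(d-1),\dots,-1$. Thus $z_s$ is at position $-s$. Here $y_0$ is the constant $1$, and $y_n=y$.
- The *window* $W_s$, for $2\le s\le d-2$, has the probe $z_s$ at position $0$. Put $I_s=[1,s]$ if $s>d/2$, and $I_s=[s,d-1]$ otherwise. Let $c_t=1$ for $t$ below $I_s$, and $c_t=0$ for $t$ above $I_s$. The positions in $I_s$ are *slots*, to be filled with letters.

The $j$-th *group* consists of $W_{d-2},W_{d-3},\dots,W_2$ in this order, with the main unit of index $j$ inserted after the windows with $s>d/2$ and before the others. Each group has its own variables $z_s$.

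Take distinct new variables $x_1,\dots,x_{2K}$, and let $\xi_j=x_i$ for $j\equiv i\pmod{2K}$. Each $x_i$ then occurs in $k$ groups. The number of slots in a group is
$$\sum_{s=2}^{d-2}\max(s,d-s)=M(d)-5d+1 .$$
So we can fill the slots in such a way that, for each $i$, every letter appears in a slot of some group of $x_i$.

Form $(\tau',\pi')$ from the $n$ groups, followed by a last unit with no probes and $c_0\cdots c_d=0^{d+1}$. Finally append $0^d$ to $\tau'$. This is a $(k,d)$-pair, and $\pi'$ is quadratic.

(S1) Fix a ground $\sigma$. We specify $\theta$ by giving each unit an *offset* $t\in[-n,d]$. A constant or probe at position $i$ is then placed on position $i+t$ of the first component, and the $\square$ fill the gaps. The final sequence of $\square$ is mapped letter by letter. The factor $1^\ell$ always lands on ones.

All gaps are long enough if the first offset is non-negative and the offsets do not decrease. They remain long enough if the offset falls by one after a main unit that has offset at most $0$ and $|\xi_j\sigma|\ge2$, because the following gap contains $\xi_j\sigma$. With an offset at most $0$, all probes of a unit read $1$. With offset $d$, they all read $0$.

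If $|x_i\sigma|\ge2$ for all $i$, start with offset $0$ and lower it by one after each main unit. All probes read $1$, and $|r|=n+d\ge K$.

Otherwise some $x_i\sigma$ is a letter. It appears in a slot $t$ of a window $W_s$, in some group $j$ with $\xi_j=x_i$. Give offset $t$ to this window. Give offset $s$ to the main unit of the group and to all units between the two. Give offset $0$ to all earlier units and $d$ to all later ones. By the definition of $I_s$, the offsets do not decrease.

In this main unit, $y_{j-1}$ and the $z_{s'}$ with $s'>s$ read $1$. The probe $z_s$ reads $x_i\sigma$, as it does in $W_s$. The $z_{s'}$ with $s'<s$ and $y_j$ read $0$. The other windows of the group agree with these values:

- If $s'>s$, then $W_{s'}$ has offset $0$, or it has offset $s$ and $s'\le d/2$. The offset is below $I_{s'}$, so the probe reads $1$.
- If $s'<s$, then $W_{s'}$ has offset $d$, or it has offset $s$ and $s'>d/2$. The offset is above $I_{s'}$, so the probe reads $0$.

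All probes of earlier groups read $1$, and all probes of later groups read $0$. Thus $\theta$ is well defined and $y\theta=0$.

(S2) Put $\nu=4\ell d$. Let $x\sigma=w_0$. Let $x_i\sigma$ consist of $\nu$ copies of the letter $2$ for odd $i$, and of the letter $3$ for even $i$.

In $\tau'\sigma$, each unit begins with a run of ones whose length is at least $\ell$ and less than $2\ell$. All other runs of ones are shorter than $d$, and $d<J<\ell$. Let $\pi'\theta$ be a prefix of $(\tau'\sigma)Qw_1$. By counting, the $i$-th factor $1^\ell$ of $\pi'$ goes into the $i$-th long run. The probes of each unit are mapped between two consecutive such factors.

For windows, this gives $|z_s\theta|\le4\ell$. So the $z_s$ of one group cover fewer than $\nu$ letters together. The probes of the $j$-th main unit are mapped into a word of $1^*e^\nu0^d1^*$, where the letter $e$ alternates between $2$ and $3$ as $j$ grows. For $1\le j<n$, the variable $y_j$ occurs in two consecutive main units, so $y_j\theta$ contains neither $2$ nor $3$.

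Suppose $y_{j-1}\theta\in1^+$, which holds for $j=1$. In the $j$-th main unit, it lies in the first or the last run of ones. In the latter case $y_j\theta\in1^+$. In the former case $y_j\theta$ begins in the first run or inside $e^\nu$. Hence $y_j\theta$ does not begin with $0$, and if $j<n$ it belongs to $1^+$. By induction, $y\theta=y_n\theta$ does not begin with $0$. ∎

## 7. Conclusion

Containment is syntactic within each of Mukouchi's lattices, and it is undecidable between adjacent ones, over every alphabet with at least two letters. For $(k,d)$-pairs we have obtained the following bounds.

| | undecidable | equivalent to $\tau\le\pi$ |
|---|---|---|
| $d=1$ | $2\le q\le k-2$ | $q\ge k+4$ |
| $d=2,3$ | $2\le q\le k-2$ | $q>kM(d)$ |
| $d\ge4$ | $4\le q\le k(M(d)-5d+1)$, or $2\le q\le k-2$ | $q>kM(d)$ |

Thus the largest alphabet size with an undecidable problem is $k+O(1)$ for $d=1$ and $k\ge4$. It is $\frac34kd^2+O(kd)$ for $d\ge5$ and every $k\ge1$. We have not settled the alphabet sizes outside these ranges. In particular, we do not know whether some triple $(q,k,d)$ with $q\ge2$ has a containment relation that is decidable but differs from $\le$.

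## References

[1] Angluin, D., *Finding Patterns Common to a Set of Strings*, Journal of Computer and System Sciences **21** (1980), 46–62.

[2] Bremer, J. and Freydenberger, D. D., *Inclusion Problems for Patterns with a Bounded Number of Variables*, Information and Computation **220–221** (2012), 15–43.

[3] Freydenberger, D. D. and Reidenbach, D., *Bad News on Decision Problems for Patterns*, Information and Computation **208** (2010), 83–96.

[4] Jansen, K., Nowotka, D., Pirotton, L., Wambsganz, C. and Wiedenhöft, M., *An Analysis of Decision Problems for Relational Pattern Languages under Various Constraints*, arXiv:2512.07476.

[5] Jiang, T., Salomaa, A., Salomaa, K. and Yu, S., *Decision Problems for Patterns*, Journal of Computer and System Sciences **50** (1995), 53–63.

[6] Kucherov, G. and Rusinowitch, M., *Undecidability of Ground Reducibility for Word Rewriting Systems with Variables*, Information Processing Letters **53** (1995), 209–215.

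[7] Minsky, M. L., "Computation: Finite and Infinite Machines", Prentice-Hall, 1967.

[8] Mukouchi, Y., *Characterization of Pattern Languages*, RIFIS Technical Report RIFIS-TR-CS-41, Kyushu University, 1991.

[9] Saarela, A., *Hardness Results for Constant-Free Pattern Languages and Word Equations*, "Proceedings of ICALP 2020", LIPIcs **168**, 2020.
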